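# Elitist Direct Search with Isotropic Sampling Jams in a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jägersküpper's oblivious randomized direct search minimizes the Euclidean distance from a point of $[0,1]^N$ up to an error $\varepsilon$ in $O(N\ln^2(N/\varepsilon))$ expected steps, without step-size control. Its iterates are allowed to leave the box. We prove two limits to extending this result. Both hold with high probability, from a uniformly random start, for every method that combines isotropic sampling with elitist selection, however it chooses its step lengths.

First, suppose that samples outside the box are rejected. For every fixed $\gamma\in(0,1]$ there is a quadratic function with condition number $1+\gamma$ and with its optimum in the *interior* of the box on which halving the error takes $e^{\Omega(\sqrt N)}$ samples. For small $\gamma$ the exponent is tight: one fixed Gaussian distribution needs only $N^{O(1)}e^{O(\gamma\sqrt N)}$ samples, which is polynomial for the Euclidean distance ($\gamma=0$).

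Second, suppose that there are no constraints, but that the objective is the distance in the maximum norm. Wherever the optimum lies in the box, this distance stays at least $0.49$ for $e^{\Omega(\sqrt N)}$ steps.

## 1 Introduction

We study how the cost of minimizing a black-box function $f$ of $N$ real parameters grows with $N$. All asymptotics refer to $N\to\infty$. The methods under consideration draw $x^{[0]}$ uniformly from $[0,1]^N$ and repeat the following for $t=1,2,\dots$

1. Choose a length $\ell^{[t]}\ge0$.
2. Draw a fresh uniformly random unit vector $u^{[t]}$ and set $m^{[t]}:=\ell^{[t]}u^{[t]}$.
3. If the sample $x^{[t-1]}+m^{[t]}$ is admissible and its value is at most $f(x^{[t-1]})$, accept it as $x^{[t]}$. Otherwise set $x^{[t]}:=x^{[t-1]}$.

We call this an *isotropic elitist search*. The box is *enforced* if only the points of $[0,1]^N$ are admissible. In the unconstrained case all points are. The length may be random and may depend on the whole past, and even on $f$ and its optimum $x^*$. Every adaptive choice of isotropic (rotation-invariant) distributions is covered, by the following fact [2, Sec. 2.1].

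**Proposition 1.** *Every isotropic random vector is distributed like the product of a uniformly random unit vector and an independent non-negative length.*

One such method is the (1+1) Evolution Strategy with the 1/5-rule. Another is Jägersküpper's *oblivious randomized direct search* (ORDS), whose lengths are independent with density proportional to $1/\ell$ on an interval $[a,b]$. It was designed to avoid premature convergence, that is, stagnation caused by collapsing step sizes. Its guarantee is as follows [1, Thm. 7].

**Theorem 2.** *Let $x^*\in[0,1]^N$. For suitable $a$ and $b$, unconstrained ORDS on $\mathrm{SPHERE}_{x^*}(x)=|x-x^*|^2$ gets within distance $\varepsilon$ of $x^*$ in $O(N\ln^2(N/\varepsilon))$ expected steps.*

The reason for a bounded interval $[a,b]$ is that parameters in applications are bounded. Yet Theorem 2 never requires the search to respect these bounds, and it treats a single shape of level sets. This suggests the following

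**Question:** Does a polynomial runtime survive, for ORDS or for any other choice of step lengths, when the box is enforced and the objective is only nearly spherical? Does it survive when the level sets themselves are boxes?

Section 3 answers both parts in the negative. For the first we use

$$f_\gamma(x):=|x-x^*|^2+\frac{\gamma}{N}\Big(\sum_{i=1}^N(x_i-x_i^*)\Big)^2,\qquad 0\le\gamma\le1, \tag{1}$$

whose Hessian has condition number $1+\gamma$. Let the box be enforced. For $\gamma=0$, polynomially many samples suffice to halve the error $|x-x^*|$. For every small fixed $\gamma>0$ and a suitable interior $x^*$, the best isotropic elitist search needs $e^{\Theta(\sqrt N)}$ samples (Corollary 7 and Theorem 10). For the second part we prove a lower bound of $e^{\Omega(\sqrt N)}$ on $\|x-x^*\|_\infty$ (Theorem 8).

The exponent has a simple explanation. Suppose that a step changes each coordinate by about $\sigma$. Selection then biases each coordinate by about $\sigma/\sqrt N$. If $\Omega(N)$ coordinates are driven towards their bounds, the total bias is of order $\sigma\sqrt N$, and only the rejection of inadmissible samples can offset it. Forcing one coordinate to move inwards yields about $\sigma$ and halves the success probability. So about $\sqrt N$ coordinates must be forced in a typical accepted step. Since $\sigma$ cancels from this balance, no step-size rule helps.

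## 2 Related Work

The length distribution of ORDS goes back to Rowe and Hidović [3]. Dietzfelbinger, Rowe, Wegener and Woelfel [4] proved its optimality, up to a constant factor, for a one-dimensional process. Without constraints, a bounded condition number is harmless: the (1+1) Evolution Strategy needs $O(N)$ steps per halving on such quadratics [5], and Golovin et al. [6] handle all smooth strongly convex functions by trying geometrically spaced radii. The general lower bound for isotropic sampling is $\Omega(N)$ per halving [7].

Boundaries are a known source of trouble. Rechenberg's corridor model [8] has many walls, but its objective does not drive the search into them. Kramer and Schwefel [9] and Arnold and Brauer [10] describe how particular step-size rules fail at constraints that are active at the optimum. Arnold and Hansen [11] respond by giving up isotropy. Glasmachers [12] proves that a success-based rule can converge prematurely with positive probability on certain functions. It is also folklore that leaving a vertex of the box takes at least $2^N$ samples in expectation.

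Our situation differs in three ways. The start is random, the step-size rule is arbitrary, and no constraint is active at the optimum of $f_\gamma$. We know of no earlier super-polynomial lower bound under these conditions.

The potential function behind Lemma 3 uses sums of ranked coordinates, a device familiar from rank-based diffusions [13]. The upper bound uses Lindley's queueing recursion and the moment method of Schmidt, Siegel and Srinivasan [14]. For the standard concentration and correlation inequalities see [15].

## 3 Jamming and its Analysis

Throughout, $N$ is sufficiently large. For the lower bounds put $J:=\beta\sqrt N$, where the constant $\beta\in(0,1]$ will be chosen later. We consider only iterations $t\le e^J$ and ignore those with $\ell=0$. *With overwhelming probability (w.o.p.)* means with probability $1-e^{-\Omega(N^{1/4})}$. The hidden constants may depend on fixed parameters such as $\beta$, but not on the search method.

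Both lower bounds involve axis-parallel cubes $Q^{[0]}\supseteq Q^{[1]}\supseteq\cdots$ of side at most $2$. They satisfy $x^{[t]}\in Q^{[t]}$, and iteration $t$ can accept only points of $Q^{[t-1]}$. For the enforced box, $Q^{[t]}=[0,1]^N$. For the maximum norm, $Q^{[t]}$ is the current sublevel set.

Fix an iteration and condition on the past and on $\ell$. Let $x$ be the current point, and put $\sigma:=\ell/\sqrt N$ and $w_i:=|m_i|$. The *clearance* $y_i$ is the distance of $x_i$ from the nearer end of its interval in the current cube. Coordinate $i$ is *forced* if $w_i>y_i$, and *free* otherwise. Define the *push* of the step and the *mileage* of the run by

$$P:=\sum_{i\text{ forced}}w_i,\qquad M_t:=\sum_{s\le t,\ s\text{ accepted}}\sigma^{[s]}.$$

Given $w$, the signs of the $m_i$ are independent and uniform. Acceptance requires every forced coordinate to move away from its nearer end. Hence the acceptance probability $a(w)$ given $w$ is at most $2^{-\#\text{forced}}$. The probability that the step is accepted although $a(w)<e^{-2J}$ is at most $e^{-2J}$. We exclude this event, so that an accepted step has at most $3J$ forced coordinates.

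We want to show that the push is $O(J\sigma)$ on average. This can fail in a single step, because the forced coordinates may have clearances much larger than $\sigma$. We show that such a step uses up a potential. Put $n(s):=\#\{i:y_i\le s\sigma\}$. Let $\tau$ be the largest $s\ge0$ with

$$n(s)\ge Je^{0.48s^2},$$

or $\tau:=0$ if there is none. For each power of two $r\in[J,N]$, let $A_r$ be the mean of the $r$ smallest clearances. Let $v_r$ be the vector with entries $\pm1$, pointing inwards, on those $r$ coordinates, and $0$ elsewhere. The potential is $U:=\sum_rA_r\in[0,\log_2N]$.

Write $m=\ell Z/|Z|$ with a standard Gaussian vector $Z$, and let $\tau_0$ be a large absolute constant. Each of the following statements fails with probability $O(e^{-3J})$.

**(E1)** $0.99\,\sigma|Z_i|\le w_i\le1.01\,\sigma|Z_i|$ for all $i$.

This is the concentration of $|Z|$, and the failure probability is in fact $e^{-\Omega(N)}$.

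**(E2)** $|\langle v,m\rangle|\le3\sqrt J\,\sigma|v|$ whenever $v$ is a coordinate vector, one of the $v_r$, or $x-x^{[0]}$.

This follows from the spherical tail bound $\mathrm P\{\langle v,m\rangle>s\sigma|v|\}\le e^{-s^2/2}$.

**(E3)** The sum $\Xi$ of all $|Z_i|$ with $1.01|Z_i|>\max\{y_i/\sigma,\tau\}$ is at most $CJ$, for an absolute constant $C$.

This follows from Markov's inequality, because independence and the maximality of $\tau$ give

$$\ln \mathrm E\,e^{\Xi}\le \mathrm E\big[e^{|Z_1|}\,n(1.01|Z_1|)\,\mathbb 1_{\{1.01|Z_1|>\tau\}}\big]\le J\cdot\mathrm E\,e^{|Z_1|+0.49Z_1^2}.$$

**(E4)** If $\tau\ge\tau_0$ and $n(\tau/2)\ge Je^{0.14\tau^2}$, then more than $3J$ coordinates with $y_i\le\tau\sigma/2$ have $|Z_i|>0.506\,\tau$.

Each such coordinate qualifies with probability at least $e^{-0.13\tau^2}$. The count is therefore binomial with mean $\mu\ge Je^{0.01\tau^2}\ge24J$, and it is below $\mu/2$ with probability at most $e^{-\mu/8}$.

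**(E5)** If $\tau\ge\tau_0$, then at least $Je^{0.18\tau^2}$ coordinates with $y_i\le\tau\sigma$ have $Z_i$ directed outwards and $|Z_i|\ge0.758\,\tau$.

Here each qualifies with probability at least $e^{-0.29\tau^2}$. The mean is at least $Je^{0.19\tau^2}$, and the same Chernoff bound applies.

Consider an accepted step satisfying (E1)–(E5). A forced coordinate either contributes to $\Xi$ or has $w_i\le\tau\sigma$. Thus

$$P\le(3\tau+1.01\,C)\,J\sigma. \tag{2}$$

By (E2), $A_r$ grows by at most $\langle v_r,m\rangle/r\le3\sigma\sqrt{J/r}$. Shrinking the cube only lowers the clearances. These bounds sum to at most $11\sigma$.

Now suppose $\tau\ge\tau_0$, and pick a power of two $r$ between $Je^{0.17\tau^2}$ and $Je^{0.18\tau^2}\le N$. The coordinates counted in (E4) would be forced, so $n(\tau/2)<Je^{0.14\tau^2}\le r/4$. Hence $A_r\ge3\tau\sigma/8$ before the step. By (E5), at least $r$ clearances are at most $\tau\sigma/4$ after it. So this $A_r$ drops by at least $\tau\sigma/8$.

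In either case $U$ changes by at most $11\sigma-(\tau-\tau_0)\sigma/8$. Summing over the accepted steps gives

$$\sum\tau\sigma\le(88+\tau_0)M_t+8\log_2N.$$

Finally, (E2) and $|x-x^{[0]}|\le2\sqrt N$ show that an accepted step increases $|x-x^{[0]}|^2$ by at least $N\sigma^2-12\sqrt{JN}\,\sigma$. This squared distance never exceeds $4N$. Together with (2) and a union bound over the iterations, we obtain the following.

**Lemma 3.** *There is an absolute constant $C_0$ such that, with probability at least $1-2e^{-J}$, the following holds for all $t\le e^J$. The sums range over the accepted steps up to time $t$.*

*(a) Each accepted step has $a(w)\ge e^{-2J}$, at most $3J$ forced coordinates, and $\max_iw_i\le3\sqrt J\sigma$.*

*(b) $\sum\sigma^2\le4+12\sqrt{J/N}\,M_t$.*

*(c) $\sum P\le C_0J(M_t+\ln N)$. In particular, $\sum P\le3C_0\beta N$ if $M_t\le2\sqrt N$.*

Let $\mathcal G_t$ consist of the past, the magnitudes $w$ of step $t$, and the information whether step $t$ is accepted. For an accepted step, conditioning on $\mathcal G_t$ fixes the forced signs. The free signs are uniform on the set $D$ of patterns that lead to acceptance. Every pattern of free signs gives a point of the current cube. The next lemma allows us to work with the resulting conditional expectations.

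**Lemma 4.** *Let $\psi$ be $1$-Lipschitz on $Q^{[0]}$ with respect to the $1$-norm. It may depend on $x^{[0]}$. Put $d_s:=\mathrm E[\psi(x^{[s]})-\psi(x^{[s-1]})\mid\mathcal G_s]$. Then w.o.p., for all $t\le e^J$ with $M_t\le2\sqrt N$,*

$$\Big|\psi(x^{[t]})-\psi(x^{[0]})-\sum_{s\le t}d_s\Big|\le\beta N.$$

*Proof.* Rejected steps contribute nothing. By Lemma 3(a), it suffices to sum over the accepted steps with $a(w)\ge e^{-2J}$, a property determined by $\mathcal G_s$.

Flipping a free sign changes $\psi$ by at most $2w_i$. For uniform free signs, the bounded differences inequality shows that $\psi$ deviates from its mean by $z\ell$ or more with probability at most $2e^{-z^2/2}$. Conditioning on $D$ multiplies this bound by at most $e^{2J}$. Hence the centered increment $\Delta$ is sub-Gaussian: for an absolute constant $C'$ and all real $\lambda$,

$$\mathrm E[e^{\lambda\Delta}\mid\mathcal G_s]\le e^{C'\lambda^2J\ell^2}.$$

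So $\exp(\lambda\sum\Delta-C'\lambda^2J\sum\ell^2)$ is a supermartingale. Lemma 3(b) gives $J\sum\ell^2=O(N^{7/4})$ as long as $M_t\le2\sqrt N$. The maximal inequality with $\lambda=\pm c\beta N^{-3/4}$, for a small constant $c>0$, proves the claim. $\square$

We turn to the enforced box. For a constant $\alpha\in(0,1/2]$, consider the following hypothesis.

**(H)** The function $f$ is convex and differentiable on $[0,1]^N$, with $|\partial_if|\le1$ for all $i$. There are a level $h$ and a set $I$ of at least $\alpha N$ coordinates such that $\partial_if(x)\ge\alpha$ whenever $i\in I$ and $f(x)\ge h$.

Take an accepted step with $f(x)\ge h+\alpha N$ and $\sigma\le\alpha$, and condition on $\mathcal G_t$. Since $\sum w_i\le\sigma N$, the lower bound on the slopes holds on the convex hull of all points obtained by varying the free signs $\epsilon_i$. Regard the gain $G:=f(x)-f(x+m)$ as a function of these signs, so that $D=\{G\ge0\}$. For uniform signs, Jensen's inequality gives $\mathrm E\,G\le P$.

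To bound the gain on $D$, reveal the uniform signs one at a time. The conditional expectation of $G$ is a martingale whose increments are bounded by the $w_i$. Stop when it is at least $2\ell$ for the first time, possibly at the start. If this never happens, then $G<2\ell$. Otherwise the stopped value is at most $3\ell+P$, and the remaining variance is at most $\ell^2$. Given the revealed signs, $\max\{G,0\}$ then has expectation at most $4\ell+P$, and $D$ has probability at least $3/4$ by Chebyshev's inequality. Therefore

$$\mathrm E[G\mid D]\le\tfrac43(4\ell+P)\le6\ell+2P. \tag{3}$$

Next we show that selection biases the signs. Changing a free sign in $I$ from $+$ to $-$ preserves membership in $D$. So $\mathrm E[\epsilon_i\mid D]\le0$ for all free $i\in I$.

For a quantitative bound, let $I'$ be the set of free $i\in I$ with $\alpha\sigma/2\le w_i\le\alpha\sigma$. Assume that $k:=|I'|\ge c_1N$ for a constant $c_1>0$, and that $P\le\ell$. Generate the signs on $I'$ by ordering $I'$ at random and giving $+$ to the first $B$ elements, where $B\sim\mathrm{Bin}(k,1/2)$ is independent of the order.

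Fix the order and all other signs. Then $G$ falls by at least $\alpha^2\sigma$ whenever $B$ grows by one. Thus $D=\{B\le K\}$ for a threshold $K\le k$ that is independent of $B$, and $G\ge\alpha^2\sigma(K-B)$ on $D$. The function $b(z):=k/2-\mathrm E[B\mid B\le z]$ is non-negative and non-increasing. By (3),

$$\mathrm E\big[\max\{K-k/2,0\}\mid D\big]\le\mathrm E[K-B\mid D]\le8\sqrt N/\alpha^2.$$

Given $D$, we therefore have $K\le k/2+16\sqrt N/\alpha^2$ with probability at least $1/2$. At this argument $b$ is $\Omega(\sqrt N)$, by the central limit theorem. It follows that $\mathrm E[2B-k\mid D]\le-\Omega(\sqrt N)$. Hence some $i\in I'$ satisfies $\mathrm E[\epsilon_i\mid D]\le-5c_2/\sqrt N$, where $c_2\in(0,1]$ depends only on $\alpha$ and $c_1$.

This bound transfers to every free $j\in I$ with $w_j\ge\sigma$. Replacing $(\epsilon_i,\epsilon_j)=(-,+)$ by $(+,-)$ changes $f$ by at most $2w_i-2\alpha w_j\le0$, so it preserves membership in $D$. Thus $\mathrm E[\epsilon_j\mid D]\le\mathrm E[\epsilon_i\mid D]$.

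Let $S\subseteq I$ contain at least $|S|/5$ such coordinates $j$. Then $\sum_{j\in S}m_j$ has conditional expectation at most $P-c_2\sigma|S|/\sqrt N$. If instead $P>\ell$, the expectation is still at most $P$, while $c_2\sigma|S|/\sqrt N\le\ell<P$. This proves the following.

**Lemma 5.** *Assume (H) and let $S\subseteq I$. Consider an accepted step with $f(x)\ge h+\alpha N$, $\sigma\le\alpha$ and $|I'|\ge c_1N$, in which at least $|S|/5$ coordinates $j\in S$ are free with $w_j\ge\sigma$. Then*

$$\mathrm E[G\mid\mathcal G_t]\le6\sigma\sqrt N+2P,\qquad \mathrm E\Big[\sum_{j\in S}m_j\Bigm|\mathcal G_t\Big]\le2P-\frac{c_2\,\sigma|S|}{\sqrt N}.$$

Coordinates that start close to zero cannot absorb this drift for long. That limits the mileage, and hence the total gain.

**Theorem 6.** *For every $\alpha\in(0,1/2]$ there is a $\beta>0$ with the following property. Let an isotropic elitist search minimize a function satisfying (H), with the box enforced. Then w.o.p. either $f(x^{[0]})<h+2\alpha N$, or*

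$$f(x^{[t]})\ge f(x^{[0]})-\alpha N\quad\text{for all }t\le e^{\beta\sqrt N}.$$

*Proof.* By (E1) and a Chernoff bound, there is a $c_1=c_1(\alpha)>0$ such that a step has at least $2c_1N$ coordinates $i\in I$ with $\alpha\sigma/2\le w_i\le\alpha\sigma$, except with probability $e^{-\Omega(N)}$. This fixes $c_2$. Put $\delta:=c_2\alpha/24$, and choose $\beta$ so that $(6C_0+1)\beta\le\alpha\delta^2/2$.

Let $S:=\{i\in I:x^{[0]}_i\le\delta\}$. W.o.p. $|S|\ge\alpha\delta N/2$. Given this, each step also has the following two properties, except with probability $e^{-\Omega(N)}$:

- At least $|S|/4$ coordinates of $S$ have $w_j\ge\sigma$.
- If $\sigma>\alpha$, then more than $3J$ coordinates have $w_i>1/2$ and are therefore forced.

Assume these events for all $t\le e^J$. Assume also the conclusions of Lemma 3, and of Lemma 4 for $\psi=f$ and for $\psi=\sum_{j\in S}x_j$. Let $f(x^{[0]})\ge h+2\alpha N$.

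Suppose that $t\le e^J$ is the first time at which $M_t>\sqrt N$ or $f(x^{[t]})<f(x^{[0]})-\alpha N$. Every accepted step has at most $3J=o(N)$ forced coordinates, so Lemma 5 applies to all accepted steps up to and including $t$. Moreover, $M_t\le2\sqrt N$. We obtain

$$0\le\sum_{j\in S}x_j^{[t]}\le\delta|S|+(6C_0+1)\beta N-\frac{c_2|S|M_t}{\sqrt N}\le2\delta|S|-\frac{c_2|S|M_t}{\sqrt N}.$$

Hence $M_t\le\alpha\sqrt N/12$. It follows that

$$f(x^{[0]})-f(x^{[t]})\le6\sqrt N M_t+(6C_0+1)\beta N<\alpha N.$$

These two bounds contradict the choice of $t$. $\square$

Theorem 6 applies, for example, to the linear function $\sum_ix_i$. It also applies when the bounds play no role at the optimum.

**Corollary 7.** *Fix $\gamma\in(0,1]$ and let $x^*:=(\gamma/50,\dots,\gamma/50)$. With the box enforced, every isotropic elitist search on $f_\gamma$ satisfies w.o.p.*

$$|x^{[t]}-x^*|\ge\max\{2/3,\,1-\gamma\}\cdot|x^{[0]}-x^*|$$

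*throughout its first $e^{\Omega(\sqrt N)}$ iterations.*

*Proof.* Put $z:=x-x^*$ and let $\bar z$ be the mean of its entries. Then $\partial_if_\gamma=2z_i+2\gamma\bar z\in[-4,4]$.

If $f_\gamma(x)\ge N/4$, then $|z|^2\ge N/8$. Since $z_i^2\le x_i+(\gamma/50)^2$, this gives $\bar z\ge1/10$, and so $\partial_if_\gamma\ge4\gamma/25$. Thus $f_\gamma/4$ satisfies (H) with $I=\{1,\dots,N\}$, $h=N/16$ and $\alpha=\gamma/200$.

W.o.p. $|z^{[0]}|^2\ge0.3N$, which implies $f_\gamma(x^{[0]})/4\ge h+2\alpha N$. Theorem 6 now yields

$$(1+\gamma)|z^{[t]}|^2\ge f_\gamma(x^{[t]})\ge|z^{[0]}|^2-\gamma N/50\ge(1-\gamma/15)|z^{[0]}|^2.$$

The ratio $(1-\gamma/15)/(1+\gamma)$ is at least $4/9$ and at least $(1-\gamma)^2$. $\square$

For the maximum norm no constraint is needed. The level sets supply the walls, and these now move towards the coordinates.

**Theorem 8.** *For every $\delta\in(0,1/4]$ there is a $\beta>0$ with the following property. For every $x^*\in[0,1]^N$, every unconstrained isotropic elitist search on $\|x-x^*\|_\infty$ satisfies w.o.p.*

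$$\|x^{[t]}-x^*\|_\infty\ge1/2-\delta\quad\text{for all }t\le e^{\beta\sqrt N}.$$

*Proof.* We follow the run up to and including the first step that violates the claim. Each step then starts in a cube whose half side is at least $1/4$. Put $s_i:=y_i/\sigma$ and

$$H(w):=\sum_{i\text{ forced}}(1+s_i),\qquad C_1:=10(C_0+3),\qquad C_2:=80e^4(C_1+1),\qquad\rho:=\frac{\sigma}{C_2J}.$$

Choose $\beta\le1/C_2$ with $(3C_0+1)\beta\le\delta^2/8$. Call a step *long* if $\sigma>1/(20\sqrt J)$, and *heavy* if $H>C_1J$. Call it *close* if it is neither long nor heavy and some $i$ with $s_i\le4\sqrt J$ has $|w_i-y_i|\le\rho$.

We first show that, given the past and a length that is not long,

$$\mathrm P\{\text{close}\mid\text{accepted}\}\le1/10. \tag{4}$$

Here $a(w)$ is a product with one factor per coordinate. The factor is $1$ if $w_i\le y_i$, it is $0$ if $w_i$ exceeds the distance to the farther end, and it is $1/2$ in between. Fix $i$ with $s_i\le4\sqrt J$, and compare the events

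$$E_i:=\{|w_i-y_i|\le\rho\},\qquad E_i':=\{y_i+\rho<w_i\le y_i+\sigma/(1+s_i)\}.$$

The density of $w_i/\sigma$ at $s$ is proportional to $(1-s^2/N)^{(N-3)/2}$. For $s\le5\sqrt J$, its logarithmic derivative is at most $2s$ in absolute value. So the density varies by a factor of at most $e^4$ on $E_i\cup E_i'$. As $\rho\le\sigma/(2+2s_i)$, we get

$$\mathrm P(E_i)\le4e^4(1+s_i)(\rho/\sigma)\,\mathrm P(E_i').$$

Condition on the direction of $(w_j)_{j\ne i}$, which is independent of $w_i$. Passing from any point of $E_i$ to any point of $E_i'$ increases $w_i$, keeps it at most $1/4$, and shrinks all other magnitudes. Thus $a$ loses at most a factor of $2$, and $H$ grows by at most $1+s_i\le J$. Coordinate $i$ is forced on $E_i'$, so

$$\mathrm E\big[a\,\mathbb 1_{\{H\le C_1J\}}\mathbb 1_{E_i}\big]\le\frac{8e^4\rho}{\sigma}\,\mathrm E\big[a\,\mathbb 1_{\{H\le(C_1+1)J\}}(1+s_i)\mathbb 1_{\{i\text{ forced}\}}\big].$$

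The right-hand sides sum to at most $8e^4(\rho/\sigma)(C_1+1)J\cdot\mathrm E\,a=\mathrm E\,a/10$. This proves (4).

We now bound the mileage of the accepted steps of each kind.

- *Close steps.* By (4), the product of $\exp(\sigma(\mathbb 1_{\text{close}}-1/5))$ over the accepted steps that are not long is a supermartingale. So w.o.p. close steps contribute at most $M_t/5+N^{1/4}$, for all $t$.
- *Heavy steps.* Since $\sigma H\le3J\sigma+P$, Lemma 3(c) bounds their contribution by $M_t/10+\ln N$.
- *Long steps.* By Lemma 3(b), they contribute at most $20\sqrt J\sum\sigma^2\le80\sqrt J+240\beta M_t\le80\sqrt J+M_t/10$.

The remaining accepted steps have mileage at least $0.6M_t-O(N^{1/4})$. In each of them, Lemma 3(a) gives $w_i\le3\sqrt J\sigma\le3/20$, and $|w_i-y_i|>\rho$ holds for all $i$. Every coordinate therefore lands at distance more than $\rho$ from both ends of its interval. The objective falls by at least $\rho=\sigma/(C_2J)$. Its initial value is at most $1$, so $M_t\le2C_2J\le2\sqrt N$.

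Let $S:=\{i:|x_i^{[0]}-x_i^*|\ge1/2-\delta/2\}$. W.o.p. $|S|\ge\delta N/4$. Put

$$\psi(x):=\sum_{i\in S}\operatorname{sgn}(x_i^{[0]}-x_i^*)\,(x_i-x_i^*).$$

In an accepted step every pattern of free signs lies in $D$, so $d_s\ge-P$. Lemmas 3(c) and 4 give

$$|S|\cdot\|x^{[t]}-x^*\|_\infty\ge\psi(x^{[t]})\ge|S|(1/2-\delta/2)-(3C_0+1)\beta N\ge|S|(1/2-\delta).$$

Hence no violation occurs. $\square$

It remains to show that the exponent in Corollary 7 is the right one. Let $f=f_\gamma$ with any $x^*\in[0,1]^N$, and enforce the box. Every iteration now uses $m=\sigma Z$ with $\sigma:=N^{-10}$. From here on all hidden constants are absolute.

The Hessian of $f$ has its eigenvalues in $[2,4]$. For $g:=\nabla f(x)$ we thus have $|g|\ge2|x-x^*|$, and (1) gives

$$-2(1-x_i)-\gamma|g|/\sqrt N\ \le\ g_i\ \le\ 2x_i+\gamma|g|/\sqrt N. \tag{5}$$

Let $\varphi$ be the standard normal density, and define the *load*

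$$\Lambda(x):=\sum_i\big(\varphi(x_i/\sigma)+\varphi((1-x_i)/\sigma)\big).$$

Each coordinate of the sample stays in $[0,1]$ with some probability $\pi_i\ge0.49$. Since $\mathrm P\{Z_1>s\}\le1.26\,\varphi(s)$ for $s\ge0$, the sample is admissible with probability at least $e^{-3\Lambda(x)}$.

Let $\Pi$ be the law of $m$ given admissibility. It is a product of truncated normal distributions with means $\sigma\big(\varphi(x_i/\sigma)-\varphi((1-x_i)/\sigma)\big)/\pi_i$. By (5),

$$\sum_i\max\{g_i\,\mathrm E_\Pi m_i,\,0\}\le3\sigma|g|\,\gamma\Lambda(x)/\sqrt N+2N\sigma^2. \tag{6}$$

Under $\Pi$, the variables $m_i/\sigma$ have variances bounded below and fourth moments bounded above. The Paley–Zygmund inequality therefore provides an absolute constant $c_0\in(0,1/2)$ such that

$$\Pi\{\langle v,m-\mathrm E_\Pi m\rangle\le-8c_0\sigma|v|\}\ge2c_0\quad\text{for all }v\in\mathbb R^N. \tag{7}$$

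Define

$$\eta:=\frac\gamma{\sqrt N}+\frac1N,\qquad\theta:=\frac{\eta\ln(1/c_0)}{c_0},\qquad p:=13\Big(\theta+\frac2N\Big),\qquad r:=\lceil15\ln N\rceil,$$

and $\Lambda^*:=4(r+eNp)+1=O(\gamma\sqrt N+\ln N)$. Fix an absolute constant $\gamma_0\in(0,1]$ such that $3\gamma\Lambda^*/\sqrt N\le c_0$ for all $\gamma\le\gamma_0$ and large $N$. Call $x$ *good* if $|x-x^*|\ge1/N$ and $\Lambda(x)\le\Lambda^*$.

**Lemma 9.** *Let $\gamma\le\gamma_0$ and let $x$ be good.*

*(a) $\Pi\{f(x+m)\le f(x)-c_0\sigma|g|\}\ge c_0$.*

*(b) Let $R$ be a set of $r$ coordinates with $x_i\le1/2$. Suppose that, on the ball of radius $2N\sigma$ around $x$, either $\partial_if\le0$ for all $i\in R$, or $|\partial_if|\le\eta|g|$ for all $i\in R$. Then the next accepted step can be coupled with independent $\xi_i\sim\mathcal N(-\theta,1)$ so that $m_i\ge\sigma\xi_i$ for all $i\in R$, except with probability $e^{-\Omega(\ln^4N)}$.*

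*Proof.* Write $m=(\sigma v,m')$, where $\sigma v$ is the part in $R$, and let $V:=[-\ln^2N,\ln^2N]^R$. For fixed $v\in V$, let $q(v,s)$ be the $\Pi$-probability that $|m'|\le N\sigma$ and $f(x+m)\le f(x)+s$.

Suppose first that $|\partial_if|\le\eta|g|$ for all $i\in R$. The part of $g$ outside $R$ then has norm at least $|g|/2$. By (6) and (7), with probability at least $2c_0-o(1)$ we have $|m'|\le N\sigma$ and

$$f(x+m)-f(x)\le-4c_0\sigma|g|+\big(c_0\sigma|g|+2N\sigma^2\big)+r\eta\,\sigma|g|\ln^2N+8N^2\sigma^2.$$

As $|g|\ge2/N$, it follows that $q(v,-c_0\sigma|g|)\ge c_0$. The same computation with $R=\emptyset$ proves (a).

Marginals of log-concave functions are log-concave [16], and $f$ is convex. So $q(v,\cdot)$ is log-concave, and

$$q(v,-\lambda c_0\sigma|g|)\ge c_0^\lambda\,q(v,0)\quad\text{for }\lambda\in[0,1].$$

Raising $v_i$ by $d$ within $V$ raises $f$ by at most $d\eta\sigma|g|$. Taking $\lambda=d\eta/c_0$, we see that $q(v,0)\,e^{\theta\sum v_i}$ is non-decreasing in each $v_i$. If instead $\partial_if\le0$ for all $i\in R$, this monotonicity is immediate.

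By (a), the law of the accepted step is at most $\Pi/c_0$. Conditioning it on $v\in V$ and $|m'|\le N\sigma$ therefore changes it by $e^{-\Omega(\ln^4N)}$ in total variation. The same holds when $\xi$ is conditioned on $V$. After this conditioning, the density of $v$ with respect to the product law of $\xi$ is proportional to

$$\mathbb 1_{\{x_i+\sigma v_i\ge0\text{ for all }i\in R\}}\cdot q(v,0)\,e^{\theta\sum v_i},$$

which is non-decreasing. Under a product measure, non-decreasing functions are non-negatively correlated (Harris' inequality). Hence $v$ stochastically dominates $\xi$. By Strassen's theorem [17], such domination can be realized by a coupling with $v\ge\xi$. $\square$

A coordinate near zero can thus be compared with the recursion $Y_0:=0$, $Y_{j+1}:=\max\{Y_j+\xi^{[j]},0\}$, where the $\xi^{[j]}\sim\mathcal N(-\theta,1)$ are independent. The variable $Y_j$ is distributed like the running maximum of their partial sums. It is therefore stochastically increasing in $j$, and $\mathrm E\,Y_j\le2\sqrt j$. Consequently

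$$\mathrm E\max\{-Y_j-\xi^{[j]},0\}=\theta+\mathrm E\,Y_{j+1}-\mathrm E\,Y_j$$

is non-increasing in $j$. Put $n:=N^2$. Averaging over $j<n$ shows that this quantity is at most $\theta+2/N$ for all $j\ge n$.

Since $\mathrm E\max\{Z_1-1,0\}>1/13$, we get $\mathrm P\{Y_{n+1}\le1\}\le p$. Moreover, $\mathrm P\{y+\xi^{[n]}\le1\}\ge\varphi(y)$ for all $y\ge0$. Hence

$$\mathrm E\,\varphi(Y_n)\le p. \tag{8}$$

This keeps the load small and leads to the main result.

**Theorem 10.** *Let the box be enforced, and let $0\le\gamma\le\gamma_0$ and $x^*\in[0,1]^N$. With probability $1-O(1/N)$, the elitist search on $f_\gamma$ with Gaussian steps of fixed standard deviation $N^{-10}$ gets within distance $1/N$ of $x^*$ in $N^{O(1)}e^{O(\gamma\sqrt N)}$ iterations.*

*Consequently, the number of iterations that the best isotropic elitist search needs to halve the error with probability at least $1/2$ is $N^{O(1)}$ for $\gamma=0$. It is $e^{\Theta(\sqrt N)}$ for every fixed $\gamma\in(0,\gamma_0]$ and $x^*$ as in Corollary 7.*

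*Proof.* Let $X_0:=x^{[0]}$ and let $X_1,X_2,\dots$ be the accepted points. Let $\zeta$ be the first index at which the point is not good or the last step was longer than $N\sigma$.

By Lemma 9(a), an accepted step from a good point lowers $f$ by at least $2c_0^2\sigma/N$ in expectation. Its expected waiting time is at most $e^{3\Lambda^*}/c_0$. As $0\le f\le2N$, we get $\mathrm E\,\zeta\le N^{12}/c_0^2$. With probability $1-O(1/N)$, therefore, $\zeta\le N^{13}$, and $X_\zeta$ is reached within $N^{13}e^{3\Lambda^*}$ iterations.

It remains to show that the process stops because the error has dropped below $1/N$. An accepted step from a good point is longer than $N\sigma$ with probability $e^{-\Omega(N)}$, so we may discard that case. Then $n$ accepted steps move the point by at most $N^{-7}$. With probability $1-O(N^{-6})$, all initial clearances exceed $2N^{-7}$, which gives $\Lambda(X_k)\le1$ for $k\le\min\{n,\zeta\}$.

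Fix $k>n$ and condition on the run up to $X_{k-n}$. Coordinates whose clearance at that time exceeds $2N^{-7}$ contribute $o(1)$ to $\Lambda(X_k)$ in total. So do the terms belonging to the farther ends of the other coordinates.

Split the coordinates within $2N^{-7}$ of zero into two classes, according to whether $\partial_if(X_{k-n})\le-N^{-3}$. The gradient changes by at most $5N^{-7}$ over the next $n$ steps, including the balls of radius $2N\sigma$ around the points. Until $\zeta$, the first class therefore satisfies the first alternative of Lemma 9(b). The second class satisfies the second alternative, by (5) and $|g|/N\ge2N^{-2}$.

Let $R$ consist of $r$ coordinates from one class. Apply the coupling in $n$ consecutive steps. Since coordinates never become negative, it bounds the values $X_{k,i}/\sigma$, $i\in R$, from below by independent copies of $Y_n$. With $\varphi_i:=\varphi(X_{k,i}/\sigma)$, inequality (8) gives

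$$\mathrm E\Big[\mathbb 1_{\{\zeta\ge k\}}\prod_{i\in R}\varphi_i\Big]\le p^r+e^{-\Omega(\ln^4N)}.$$

Let $\Lambda'$ be the sum of the $\varphi_i$ over the class. As $\varphi_i\le1$, the products over all ordered $r$-tuples of distinct members sum to at least $(\Lambda'-r)^r$ whenever $\Lambda'\ge r$. Markov's inequality yields

$$\mathrm P\{\zeta\ge k,\ \Lambda'\ge r+eNp\}\le e^{-r}+N^re^{-\Omega(\ln^4N)}=O(N^{-15}).$$

The reflection $x\mapsto(1,\dots,1)-x$ preserves the family (1), so the same bound holds for the two classes near the upper bounds. If none of the four classes exceeds its threshold, then $\Lambda(X_k)\le\Lambda^*$. A union bound over $k\le N^{13}$ proves the first claim.

The second claim follows from the first and from Corollary 7, because the initial error is $\Theta(\sqrt N)$ w.o.p. $\square$

## 4 Discussion and Conclusion

ORDS has no step size that could collapse. Our results exhibit a kind of premature convergence that this does not prevent, because it is stored in the *position* of the search. Elitist selection packs coordinates against the faces of a cube until no step length works well. On $f_\gamma$ this happens although the level sets are almost spheres and the optimum is interior. On the maximum norm, $e^{\Omega(\sqrt N)}$ evaluations achieve hardly more than guessing the center of the box, whose error is at most $1/2$. Theorem 2 therefore has no polynomial analogue in either setting, even with step lengths chosen in full knowledge of the optimum.

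The results are asymptotic, and the constants obtained for $\beta$ are very small. Theorem 6 and Corollary 7 count all samples, including inadmissible ones. If the bounds are known, such samples can be discarded without evaluating $f$, or avoided by sampling non-isotropically. By isotropy, however, the lower bounds also hold for a rotated box that is known only through the oracle, given a uniformly random start in it. In Theorem 8 every sample is a genuine evaluation.

Three questions remain open. The upper bound uses a Gaussian distribution, so the runtime of ORDS itself on SPHERE in the enforced box is not determined here. We have no matching upper bound for the maximum norm. Finally, the proofs rely on both elitism and isotropy. They leave open whether the combination of ORDS with covariance adaptation proposed in [1] avoids jamming.
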